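\documentclass{amsart}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\h}{\mathfrak h}
\newcommand{\F}{\mathbb F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\textbf{Global convergence of gradient descent for deep phase-mask networks based on chirp initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper deals with the training of deep linear networks in which diagonal phase masks alternate with the finite Fourier transform. At least $n+1$ masks are needed to represent a Haar random $n\times n$ unitary matrix. For every prime power $n$, we construct an explicit initialization by chirps at which the Jacobian of a network with $n+1$ masks is an isometry. We then prove that, with $O(n\log n)$ masks, gradient descent on the geodesic loss converges from this initialization to a Haar random target with probability at least $1-e^{-n}$, at a linear rate independent of $n$. We obtain the same conclusion for the squared loss when the target, taken relative to the initial network, has random eigenvectors and a spectral gap at $-1$. Finally, we apply these results to arbitrary fixed unitary matrices and contractions.
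\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A \emph{phase-mask network} of width $n$ and depth $L$ is the unitary matrix
\begin{equation}\label{eq:net}
W(\theta)=D(\theta_0)F\,D(\theta_1)F\cdots D(\theta_{L-1})F,\qquad D(\theta_l)=\operatorname{diag}(e^{i\theta_l}),\quad \theta_l\in\mathbb R^n,
\end{equation}
where $F$ is a fixed Fourier transform and the phases $\theta_l$ are trained. Throughout, $n=p^m$ with $p$ prime, $\omega=e^{2\pi i/p}$, and
\[
F_{xy}=n^{-1/2}\omega^{x\cdot y},\qquad x,y\in\F_p^m .
\]
The choice $m=1$ gives the discrete Fourier transform (DFT) of prime length, $m=2$ gives the DFT of a $p\times p$ image, and $p=2$ gives the Walsh--Hadamard transform. Up to a fixed power of $F$, \eqref{eq:net} is an alternating product of diagonal matrices and convolutions. It is the unimodular case of the AFDF cascade of Moczulski et al.~\cite{ACDC}. Products of this kind form the transition matrices of unitary recurrent networks \cite{ASB} and model diffractive optical networks \cite{Lin}.

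The expressive power of these products has received much attention. In \cite{HP}, Huhtanen and Per\"am\"aki wrote a generic complex matrix as a product of $2n-1$ diagonal and circulant matrices. For the DFT of even length, L\'opez Pastor et al.~\cite{LLM} realized every unitary matrix with $6n+1$ masks, and Girouard and Quesada \cite{GQ} lowered this number to $2n+5$. On the other hand, $L$ masks carry only $L(n-1)+1$ effective parameters, so they reach a null subset of $\mathrm U(n)$ unless $L\ge n+1$.

These factorizations are algebraic, whereas in practice the masks are found by optimization. Here the evidence is numerical. Saygin et al.~\cite{Say} reported accurate synthesis near the parameter-counting threshold. Kiani et al.~\cite{KLM} observed, for alternating Hamiltonian evolutions, that gradient descent finds the target once there are $n^2$ parameters. Recently, \'Alvarez-Vizoso and Barral \cite{AB} optimized the masks numerically for the squared geodesic distance, and showed that $n+1$ masks need not reach every target. Global convergence has been proved for deep linear networks with \emph{dense} layers, by Bartlett et al.~\cite{BHL}, Arora et al.~\cite{ACGH} and Hu et al.~\cite{HXP} among others. Those proofs use the fact that a single layer can move the product in every direction, while a mask controls only $n$ of the $n^2$ directions. You et al.~\cite{YCW} proved convergence for over-parameterized variational eigensolvers, where the target is one vector and the fixed layers are Haar random.

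\subsection{Our contributions}
Moczulski et al.~\cite{ACDC} pointed out that their theory guarantees the existence of a good cascade but gives no way of finding it, and they saw training fail under a standard initialization. Araujo et al.~\cite[Q1]{Ara} asked how networks with many structured layers can be trained efficiently, and gave an initialization which preserves the covariance of the signal. We are not aware of an earlier global convergence theorem for these networks. We prove one for \eqref{eq:net}, at a depth within a factor $O(\log n)$ of what is needed merely to represent the target.

In Section 2, we choose chirps as initial masks in such a way that any $n+1$ consecutive layers act in mutually unbiased bases. The bases themselves are classical \cite{WF,CCKS,BBRV}. In Section 3, we bound the variation of the Jacobian by matrix square functions, using the dyadic decomposition of Rademacher and Menshov (see \cite{KS}). Combined with the usual argument that the Jacobian is nearly constant on a Euclidean ball (see \cite{COB}), this gives convergence for the geodesic loss and every target at depth $O(n^{3/2}\log n)$ (Theorem~\ref{thm:all}).

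To remove the factor $\sqrt n$, one has to control the whole trajectory in operator norm. That iterates of gradient descent stay incoherent was shown in other problems by Ma et al.~\cite{MWCC} through leave-one-out arguments. In Section 4, we obtain such control from the symmetry of the chirp network under time--frequency shifts. Section 5 contains the main result, Theorem~\ref{thm:main}. In Section 6, we deduce convergence at depth $O(n\log n)$ for Haar random targets and, with fixed random outer layers, for every unitary matrix and every contraction.

We do not determine whether the logarithm is necessary. We also leave open widths which are not prime powers, and the squared loss without a spectral gap. Constants have not been optimized.

The following notation is used throughout. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm, so that $\|AB\|_2\le\|A\|\|B\|_2$. The real Hilbert space of Hermitian $n\times n$ matrices with the norm $\|\cdot\|_2$ is denoted by $\h$, and $\mathcal B_\rho=\{H\in\h:\|H\|\le\rho\}$. A dot denotes a derivative with respect to a real parameter. If $R,R'$ are unitary and $f$ is $\lambda$-Lipschitz on the union of their spectra, then
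\begin{equation}\label{eq:lip}
\|f(R)-f(R')\|_2\le\lambda\|R-R'\|_2 .
\end{equation}
Indeed, in terms of orthonormal eigenpairs, the square of the left side is $\sum_{i,j}|f(z_i)-f(z_j')|^2|\langle y_i,y_j'\rangle|^2$.

\section{\textbf{Chirp initialization}}

\begin{definition}
For $u,v\in\F_p^m$, the \emph{Weyl operator} $w(u,v)$ acts on the standard basis by $w(u,v)e_x=\omega^{v\cdot x}e_{x+u}$. For a symmetric $m\times m$ matrix $S$ over $\F_p$, the \emph{chirp} $C_S$ is the diagonal matrix with entries
\[
c_S(x)=\omega^{x\cdot Sx/2}\quad(p\text{ odd}),\qquad c_S(x)=i^{\,x\cdot Sx}\quad(p=2).
\]
For odd $p$, the division is in $\F_p$. For $p=2$, the exponent is computed in $\mathbb Z$ from the representatives $0,1$.
\end{definition}

The Weyl operators form an orthogonal basis of $\mathbb C^{n\times n}$ and commute up to scalars. We have $c_S(x+u)=c_S(x)c_S(u)\omega^{x\cdot Su}$. Hence, up to unimodular factors,
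\begin{equation}\label{eq:clif}
C_S\,w(u,v)\,C_S^*=w(u,v+Su),\qquad F\,w(u,v)\,F^*=w(-v,u).
\end{equation}
Both maps of the labels are symplectic, that is, they preserve the form $u\cdot v'-v\cdot u'$. An $m$-dimensional subspace of $\F_p^{2m}$ on which this form vanishes is called \emph{Lagrangian}. One example is $\Sigma_0=\{(0,v)\}$. The Lagrangians which meet $\Sigma_0$ only in $0$ are the graphs $\Sigma(S)=\{(u,Su)\}$ with $S$ symmetric.

Identify $\F_p^m$ with the field $\F_n$, and define $S_a$, for $a\in\F_n$, by $x\cdot S_ay=\operatorname{Tr}_{\F_n/\F_p}(axy)$. Let $\Sigma_1,\dots,\Sigma_n$ be the graphs $\Sigma(S_a)$, in any order. Since $S_a-S_b$ is invertible for $a\ne b$, the spaces $\Sigma_0,\dots,\Sigma_n$ meet pairwise only in $0$. We extend this list with period $n+1$ and put $\mathcal A_l=\operatorname{span}\{w(z):z\in\Sigma_l\}$. In particular, $\mathcal A_0$ is the algebra of diagonal matrices.

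\begin{proposition}\label{prop:chirp}
There are chirps $D_0,D_1,\dots$ such that $P_l=D_0F\cdots D_{l-1}F$ satisfies $P_l\mathcal A_0P_l^*=\mathcal A_l$ for all $l\ge0$.
\end{proposition}

\begin{proof}
Start with $P_0=I$. Suppose that conjugation by $P_l$ acts on the labels by a symplectic map $g_l$ with $g_l\Sigma_0=\Sigma_l$. Then $g_l^{-1}\Sigma_{l+1}$ is a Lagrangian meeting $\Sigma_0$ only in $0$, so it equals $\Sigma(S)$ for some $S$. Take $D_l=C_S$. By \eqref{eq:clif}, $C_SF$ sends $\Sigma_0$ to $\Sigma(S)$, whence $g_{l+1}\Sigma_0=\Sigma_{l+1}$.
\end{proof}

\begin{example}
Let $n$ be an odd prime. One can take $D_l=\operatorname{diag}(\omega^{a_lx^2/2})$, with $(a_0,\dots,a_n)=(1,-1,-2,\dots,-2,-1)$ repeated periodically. In fact, the vectors $z_l=g_l(0,1)$ satisfy $z_{l+1}=-z_{l-1}-a_lz_l$, with $z_{-1}=(1,0)$ and $z_0=(0,1)$. Thus $z_l=-(1,l)$ for $1\le l\le n$, and $(z_n,z_{n+1})=-(z_{-1},z_0)$.
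\end{example}

Adding a constant to one mask only multiplies $W(\theta)$ by a scalar. We therefore train one such constant in each block of $n+1$ layers.

\begin{definition}
Let $L=K(n+1)$ with $K\in\mathbb N$. The \emph{chirp initialization} $\theta(0)$ is given by $D(\theta_l(0))=D_l$, and we put $W_0=W(\theta(0))$. The \emph{parameter space} consists of all $\theta=\theta(0)+\xi$ such that $\xi_l\in\mathbb R^n$ has mean zero whenever $n+1$ does not divide $l$. It carries the Euclidean metric and has dimension $Kn^2$.
\end{definition}

Let $\h_0=\h\cap\mathcal A_0$. For $1\le l\le n$, let $\h_l$ consist of the traceless elements of $\h\cap\mathcal A_l$. We write $\Pi_l$ for the orthogonal projection of $\h$ onto $\h_l$.

\begin{theorem}\label{thm:iso}
The sum $\h=\h_0\oplus\dots\oplus\h_n$ is orthogonal. Each $\h_l$ is commutative and invariant under conjugation by Weyl operators. The map
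\[
\xi\longmapsto(X^1,\dots,X^K),\qquad X^k=\sum_{(k-1)(n+1)\le l<k(n+1)}P_l\operatorname{diag}(\xi_l)P_l^*,
\]
is an isometry of the parameter space onto $\h^K$, and
\begin{equation}\label{eq:block}
W(\theta)=B(X^1)\cdots B(X^K)\,W_0,\qquad B(X)=e^{i\Pi_0X}e^{i\Pi_1X}\cdots e^{i\Pi_nX}.
\end{equation}
In particular, for $L=n+1$, the Jacobian of $W$ at $\theta(0)$ is an isometry onto the tangent space of $\mathrm U(n)$.
\end{theorem}

\begin{proof}
The traceless part of $\mathcal A_l$ is spanned by the $w(z)$ with $z\in\Sigma_l\setminus\{0\}$. For $0\le l\le n$, these sets of labels are disjoint, which gives orthogonality. The dimensions add up to $n+n(n-1)=n^2$. Invariance holds because Weyl operators commute up to scalars. Commutativity and the isometry follow from Proposition~\ref{prop:chirp}. Since $P_l^*P_{l+1}=D_lF$, we have $W(\theta)=\big(\prod_{l<L}P_lD(\xi_l)P_l^*\big)P_L$, which is \eqref{eq:block}. For $K=1$, the Jacobian at $\theta(0)$ is $X\mapsto iXW_0$.
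\end{proof}

\begin{remark}
Conversely, if the Jacobian is an isometry at some point for $L=n+1$, then the corresponding matrices $P_0,\dots,P_n$ define $n+1$ mutually unbiased bases. Such systems are known only when $n$ is a prime power.
\end{remark}

\section{\textbf{Stability analysis of a single block}}

In this section, we study $B$ away from the origin. Let $\kappa=\lceil\log_2(n+1)\rceil$, put $\Pi_l=0$ for $n<l<2^\kappa$, and write $\Pi_\sigma=\sum_{l\in\sigma}\Pi_l$. Define
\[
U_l(X)=e^{i\Pi_0X}\cdots e^{i\Pi_{l-1}X}\quad(0\le l\le2^\kappa),\qquad J(X)Y=\sum_{l<2^\kappa}U_l(X)(\Pi_lY)U_l(X)^* .
\]
Thus $U_0=I$, $U_{2^\kappa}=B$, and $J(0)$ is the identity map of $\h$. As each $\h_l$ is commutative,
\begin{equation}\label{eq:dU}
\dot U_l=i\Theta_lU_l,\quad\text{where }\Theta_l=J\,\Pi_{[0,l)}\dot X,\qquad\text{and}\qquad \dot B=i(J\dot X)B .
\end{equation}

\begin{definition}
Let $A=(A_l)_{0\le l\le2^\kappa}$ be a sequence of $n\times n$ matrices. For a dyadic interval $\sigma=[\sigma_0,\sigma_1)\subseteq[0,2^\kappa)$, put $\Delta_\sigma A=A_{\sigma_1}-A_{\sigma_0}$. For $0\le j\le\kappa$, let $\Gamma_jA$ be the matrix with $n$ rows obtained by placing side by side the $\Delta_\sigma A$ with $\sigma$ of length $2^j$. Set
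\[
[A]=\max_j\|\Gamma_jA\|,\qquad [A]_2=\max_j\|\Gamma_jA\|_2,\qquad \tn{A}=\|A_0\|+\kappa[A].
\]
\end{definition}

If $\sigma$ is the left half of a dyadic interval, let $\sigma^+$ be the right half. By the binary expansion of $l<2^\kappa$,
\begin{equation}\label{eq:dyadic}
A_l=A_0+\sum_{\sigma:\ l\in\sigma^+}\Delta_\sigma A ,
\end{equation}
with at most one term for each of the $\kappa$ lengths $1,2,\dots,2^{\kappa-1}$. It follows that $\max_l\|A_l\|\le\tn{A}$. For sums over dyadic intervals of one fixed length, the definition of $[A]$ gives
\begin{equation}\label{eq:row}
\Big\|\sum_\sigma(\Delta_\sigma A)M_\sigma\Big\|_2^2\le[A]^2\sum_\sigma\|M_\sigma\|_2^2,\qquad \sum_\sigma\|M\Delta_\sigma A\|_2^2\le[A]^2\|M\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:dyadic}
Let $A,A',\Theta$ be sequences of matrices with $\Theta_0=0$, and let $Y\in\h$. Then
\begin{enumerate}
\item[(i)] $\big\|\sum_lA_l(\Pi_lY)(A_l')^*\big\|_2\le2\,\tn{A}\,\tn{A'}\,\|Y\|_2$;
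\item[(ii)] $[(\Theta_lA_l)_l]_2\le2\,[\Theta]_2\,\tn{A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:dyadic} to the sequence of linear maps $M\mapsto A_lM(A_l')^*$. The sum becomes
\[
A_0Y(A_0')^*+\sum_\sigma\Big((\Delta_\sigma A)(\Pi_{\sigma^+}Y)(A'_{\sigma_1})^*+A_{\sigma_0}(\Pi_{\sigma^+}Y)(\Delta_\sigma A')^*\Big).
\]
For each length, $\sum_\sigma\|\Pi_{\sigma^+}Y\|_2^2\le\|Y\|_2^2$ by Theorem~\ref{thm:iso}. By \eqref{eq:row}, each length contributes at most $([A]\tn{A'}+\tn{A}[A'])\|Y\|_2$. Summing over the $\kappa$ lengths and adding the first term, we get (i).

(ii) Fix a length and write $\Delta_\sigma(\Theta A)=(\Delta_\sigma\Theta)A_{\sigma_1}+\Theta_{\sigma_0}\Delta_\sigma A$. The row formed by the first terms has Frobenius norm at most $[\Theta]_2\tn{A}$. In the second terms, expand $\Theta_{\sigma_0}$ by \eqref{eq:dyadic} into increments $\Delta_\nu\Theta$. For each fixed length of $\nu$, \eqref{eq:row} gives
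\[
\sum_\nu\ \sum_{\sigma:\ \sigma_0\in\nu^+}\|(\Delta_\nu\Theta)\Delta_\sigma A\|_2^2\le[A]^2[\Theta]_2^2 .
\]
Hence the row formed by the second terms has Frobenius norm at most $\kappa[A][\Theta]_2$.
\end{proof}

\begin{proposition}\label{prop:block}
Let $X$ and $\tilde X=X+Y$ be differentiable curves in $\h$, with associated quantities $U,B,J$ and $\tilde U,\tilde B,\tilde J$. Suppose that $\tn{U-I}\le1$ and $\tn{\tilde U-I}\le1$ at some value of the parameter, and put $\beta=\tn{\tilde U-U}$. Then, at this value,
\begin{enumerate}
\item[(i)] $\|J\|\le8$, $\ \|\tilde J-J\|\le8\beta$ and $\|J-\mathrm{id}\|\le8\tn{U-I}$;
\item[(ii)] $[(\tilde U-U)^{\displaystyle\cdot}\,]_2\le48\big(\|\dot Y\|_2+\beta\|\dot X\|_2\big)$;
\item[(iii)] $\|\dot J^*Z\|_2\le128\,\kappa\,\|Z\|\,\|\dot X\|_2$ for all $Z\in\h$;
\item[(iv)] $\|(\tilde BB^*)^{\displaystyle\cdot}-i\dot Y\|_2\le\big(8\tn{\tilde U-I}+\beta\big)\|\dot Y\|_2+24\beta\|\dot X\|_2$.
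\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\tn{U},\tn{\tilde U}\le2$. The first two bounds follow from Lemma~\ref{lem:dyadic}(i) and
\[
\tilde U_lM\tilde U_l^*-U_lMU_l^*=(\tilde U_l-U_l)M\tilde U_l^*+U_lM(\tilde U_l-U_l)^* .
\]
The third is the case $\tilde X=0$ of the second.

(ii) By \eqref{eq:dU}, $(\tilde U-U)^{\displaystyle\cdot}=i(\tilde\Theta-\Theta)\tilde U+i\Theta(\tilde U-U)$, where
\[
\tilde\Theta_l-\Theta_l=\tilde J\,\Pi_{[0,l)}\dot Y+(\tilde J-J)\Pi_{[0,l)}\dot X .
\]
Orthogonality of the $\Pi_l$ and (i) give $[\Theta]_2\le8\|\dot X\|_2$ and $[\tilde\Theta-\Theta]_2\le8\|\dot Y\|_2+8\beta\|\dot X\|_2$. Now apply Lemma~\ref{lem:dyadic}(ii).

(iii) For $M\in\h$, \eqref{eq:dU} and \eqref{eq:dyadic} express $\dot JM$ as a sum of commutators,
\[
\dot JM=i\sum_l[\Theta_l,\,J\Pi_lM]=i\sum_\sigma[J\Pi_\sigma\dot X,\ J\Pi_{\sigma^+}M].
\]
We use $|\tr(Z[M_1,M_2])|\le2\|Z\|\|M_1\|_2\|M_2\|_2$ and the Cauchy--Schwarz inequality for each length. This gives $|\tr(Z\,\dot JM)|\le128\kappa\|Z\|\|\dot X\|_2\|M\|_2$.

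(iv) Put $G=\tilde BB^*$, so that $\|G-I\|\le\beta$. By \eqref{eq:dU},
\[
-i\dot G-\dot Y=\big((\tilde J-\mathrm{id})\dot Y\big)G+\dot Y(G-I)+\big((\tilde J-J)\dot X\big)G+[J\dot X,\,G-I],
\]
and the bound follows from (i).
\end{proof}

\section{\textbf{Operator norm bounds for equivariant maps}}

Proposition~\ref{prop:block} turns operator norm bounds into bounds on derivatives. In this section, we go in the opposite direction. We make use of the concentration of Haar measure.

\begin{lemma}[see \cite{MM}]\label{lem:conc}
There is an absolute constant $c_0>0$ with the following property. If $V$ is Haar distributed on $\mathrm U(n)$ and $\mathbb P(V\in\mathcal S)\ge1/4$, then the Frobenius distance from $V$ to $\mathcal S$ exceeds $r>0$ with probability at most $4e^{-c_0nr^2}$.
\end{lemma}

In the next result, the derivative bound is assumed only at points where the conclusion already holds.

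\begin{proposition}\label{prop:deloc}
Let $\rho>0$ and $\Lambda\ge32$. Let $f_1,\dots,f_q$ be $C^1$ maps from $\h$ to complex matrices with $n$ rows, and put $M(A)=\max_\alpha\|f_\alpha(A)\|$. Assume that, for every $\alpha$,
\begin{enumerate}
\item[(a)] $f_\alpha(0)=0$;
\item[(b)] $(f_\alpha f_\alpha^*)(wAw^*)=w\,(f_\alpha f_\alpha^*)(A)\,w^*$ for all $A\in\h$ and all Weyl operators $w$;
\item[(c)] $\|df_\alpha(A)\dot A\|_2\le\|\dot A\|_2/\rho$ for all $\dot A\in\h$, whenever $A\in\mathcal B_\rho$ and $M(A)\le\Lambda$.
\end{enumerate}
Suppose that $\varepsilon_0:=4nq\,25^n\exp(-c_0n\Lambda^2/1024)\le1/2$. Then, for every $H\in\mathcal B_\rho$ and Haar distributed $V$, we have $M(VHV^*)\le\Lambda$ with probability at least $1-\varepsilon_0$.
\end{proposition}

\begin{proof}
We first observe that, for $A,A'\in\mathcal B_\rho$,
\begin{equation}\label{eq:cont}
M(A)+\frac{\|A'-A\|_2}{\rho}<\Lambda\quad\Longrightarrow\quad\|f_\alpha(A')-f_\alpha(A)\|_2\le\frac{\|A'-A\|_2}{\rho}\ \text{ for all }\alpha .
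\end{equation}
In fact, if $M$ reached $\Lambda$ on the segment from $A$ to $A'$, then integrating (c) up to the first such point would give $M<\Lambda$ there. So (c) applies on the whole segment.

For $0\le j\le n$, put $A_j(V)=\frac jnVHV^*$ and
\[
\mathcal G_j=\big\{V:\ M(A_j(V))\le\Lambda/2\ \text{ and }\ \|f_\alpha(A_j(V))\|_2\le j/\sqrt n\ \text{ for all }\alpha\big\}.
\]
We prove by induction that $\mathbb P(\mathcal G_j)\ge1-j\varepsilon_0/n$. The case $j=0$ is (a), and the case $j=n$ gives the proposition.

Suppose the bound holds for some $j<n$, so that $\mathbb P(\mathcal G_j)\ge1/2$. Fix $\alpha$ and write $f(V)=f_\alpha(A_j(V))$. By (b), $\mathcal G_j$ is invariant under $V\mapsto wV$. Hence the matrix $\mathbb E[1_{\mathcal G_j}ff^*]$ commutes with all Weyl operators, and is therefore scalar. Its trace is at most $n$. Thus $\mathbb E[1_{\mathcal G_j}|f^*y|^2]\le1$ for every unit vector $y\in\mathbb C^n$. By Markov's inequality, the compact set
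\[
\mathcal S=\{V\in\mathcal G_j:\ |f(V)^*y|\le2\}
\]
has probability at least $1/4$.

If $\|V-V'\|_2\le\Lambda/32$ for some $V'\in\mathcal S$, then $\|A_j(V)-A_j(V')\|_2\le\rho\Lambda/16$. By \eqref{eq:cont}, we get $|f(V)^*y|\le2+\Lambda/16\le\Lambda/8$. Let $y$ run through a $\frac12$-net of the unit sphere with at most $25^n$ points, and let $\alpha$ vary. By Lemma~\ref{lem:conc}, $M(A_j(V))\le\Lambda/4$ outside an event of probability at most $\varepsilon_0/n$.

Finally, $\|A_{j+1}(V)-A_j(V)\|_2\le\rho/\sqrt n$. By \eqref{eq:cont}, every $V\in\mathcal G_j$ outside this event lies in $\mathcal G_{j+1}$, which completes the induction.
\end{proof}

\section{\textbf{Analysis of gradient descent}}

\begin{definition}
Let $W_*\in\mathrm U(n)$ be the target, and let $R=W_*W(\theta)^*$. The \emph{squared loss} and the \emph{geodesic loss} are
\[
\mathcal L(\theta)=\tfrac12\|W(\theta)-W_*\|_2^2\qquad\text{and}\qquad\mathcal L(\theta)=\tfrac12\|\arg R\|_2^2 ,
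\]
where $\arg$ takes values in $(-\pi,\pi]$. By \emph{gradient descent} we mean the iteration
\[
\theta(t+1)=\theta(t)-K^{-1}\nabla\mathcal L(\theta(t))
\]
on the parameter space, started at the chirp initialization. We write $W_t=W(\theta(t))$.
\end{definition}

We work in the coordinates $X_t^k$ of Theorem~\ref{thm:iso}. Let $U_t^k,B_t^k,J_t^k$ denote $U(X_t^k),B(X_t^k),J(X_t^k)$, and put
\[
Q_t^k=B_t^1\cdots B_t^k,\qquad Q_t^0=I,\qquad T=W_*W_0^*,\qquad R_t=T(Q_t^K)^* .
\]
Then $\|W_t-W_*\|_2=\|R_t-I\|_2$. On the unit circle, let $\psi(z)=\operatorname{Im}z$ for the squared loss and $\psi(z)=\arg z$ for the geodesic loss. Both losses have the form $\tr\ell(R)$, with $\frac{d}{ds}\ell(e^{is})=\psi(e^{is})$. Hence a variation $\dot W=iSW$ produces $\dot{\mathcal L}=-\tr(\psi(R)S)$. By \eqref{eq:dU}, gradient descent reads
\begin{equation}\label{eq:gd}
X_{t+1}^k=X_t^k+Y_t^k,\qquad Y_t^k=\tfrac1K(J_t^k)^*Z_t^k,\qquad Z_t^k=(Q_t^{k-1})^*Z_tQ_t^{k-1},\qquad Z_t=\psi(R_t),
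\end{equation}
with $X_0^k=0$. Where the geodesic loss is not differentiable, \eqref{eq:gd} is taken as the definition.

A Riemannian gradient step for a dense unitary layer would replace $R$ by $\varphi(R)$, where $\varphi(z)=ze^{-i\psi(z)}$. For the geodesic loss, $\varphi=1$. For the squared loss, $\varphi(e^{is})=e^{i(s-\sin s)}$. In both cases,
\begin{equation}\label{eq:scalar}
|\psi(z)|\le2|z-1|,\qquad|\varphi(z)-1|\le|z-1|^3 .
\end{equation}
We measure the departure from the dense step by the matrices
\[
N_t^k=B_{t+1}^k(B_t^k)^*-\exp(iZ_t^k/K).
\]

\begin{lemma}\label{lem:step}
Let $g=\exp(iZ_t/K)$ and $G_k=g+Q_t^{k-1}N_t^k(Q_t^{k-1})^*$. Then each $G_k$ is unitary, and
\[
R_{t+1}=\varphi(R_t)+E_t,\qquad E_t=R_t\,(G_1\cdots G_K-g^K)^* .
\]
Moreover, $\|E_t\|\le\sum_k\|N_t^k\|$ and $\|E_t\|_2\le\sum_k\|N_t^k\|_2$.
\end{lemma}

\begin{proof}
We have $G_k=Q_t^{k-1}B_{t+1}^k(B_t^k)^*(Q_t^{k-1})^*$. By induction, $G_1\cdots G_k=Q_{t+1}^k(Q_t^k)^*$. Hence $R_{t+1}=R_t(G_1\cdots G_K)^*$, while $\varphi(R_t)=R_t(g^K)^*$. The bounds follow by replacing the factors $G_k$ by $g$ one at a time.
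\end{proof}

\subsection{\textbf{Bounds for arbitrary targets}}\mbox{}

\begin{proposition}\label{prop:local}
Let $c=10^{-6}$. Suppose that, at some time $\tau$, we have $\tn{U_\tau^k-I}\le c$ for all $k$ and $\kappa\|R_\tau-I\|_2\le cK$. For the squared loss, suppose also that $\|R_\tau-I\|_2\le c$. Then $\|R_{t+1}-I\|_2\le\frac12\|R_t-I\|_2$ for all $t\ge\tau$.
\end{proposition}

\begin{proof}
Let $\varepsilon=2\cdot10^{-3}$, and let $\Omega_k\subset\h$ be the closed Frobenius ball with centre $X_\tau^k$ and radius $32c/\kappa$. By Proposition~\ref{prop:block}(ii), with the first curve equal to $0$, we have $[\dot U]\le[\dot U]_2\le48\|\dot X\|_2$ as long as $\tn{U-I}\le1$. Integrating along radii, we get $\tn{U(X)-I}\le c+48\cdot32c\le\varepsilon$ on $\Omega_k$.

Suppose that the assertion holds at the times $\tau,\dots,t-1$ and that $X_s^k\in\Omega_k$ for $\tau\le s\le t$. For these $s$,
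\[
\|Y_s^k\|_2\le\frac{8\|Z_s\|_2}K\le\frac{16\|R_s-I\|_2}K\le\frac{16c}{\kappa}\,2^{\tau-s},
\]
so $X_{t+1}^k\in\Omega_k$ as well. We integrate Proposition~\ref{prop:block}(iv) with $X=X_t^k$ fixed and $\tilde X$ running from $X_t^k$ to $X_{t+1}^k$. Since $\beta\le2\varepsilon$, this gives
\[
\|B_{t+1}^k(B_t^k)^*-I-iY_t^k\|_2\le10\varepsilon\|Y_t^k\|_2\le80\varepsilon\|Z_t\|_2/K .
\]
Further, $\|Y_t^k-Z_t^k/K\|_2\le8\varepsilon\|Z_t\|_2/K$ and
\[
\|\exp(iZ_t^k/K)-I-iZ_t^k/K\|_2\le\|Z_t\|_2^2/K^2\le\varepsilon\|Z_t\|_2/K .
\]
By Lemma~\ref{lem:step}, $\|E_t\|_2\le89\varepsilon\|Z_t\|_2\le0.36\,\|R_t-I\|_2$. The term $\varphi(R_t)-I$ vanishes for the geodesic loss. For the squared loss, its Frobenius norm is at most $c^2\|R_t-I\|_2$ by \eqref{eq:scalar}. This proves the assertion at time $t$.
\end{proof}

Taking $\tau=0$, we obtain the following.

\begin{theorem}\label{thm:all}
Let $W_*\in\mathrm U(n)$ and $K\ge10^6\kappa\|W_*-W_0\|_2$. Then gradient descent on the geodesic loss satisfies $\|W_t-W_*\|_2\le2^{-t}\|W_0-W_*\|_2$ for all $t$. In particular, depth $O(n^{3/2}\log n)$ suffices for every target.
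\end{theorem}

\subsection{\textbf{Bounds for targets with random eigenvectors}}\mbox{}

We now replace the Frobenius distance in Theorem~\ref{thm:all} by an operator norm. Fix $0<\rho<\pi$. For the squared loss, we also fix $\gamma>0$ and assume that $\rho\le\pi-\gamma$. In this subsection, a \emph{constant} is absolute for the geodesic loss and depends only on $\gamma$ for the squared loss. The symbol $\lesssim$ denotes an inequality up to such a constant. Put
\[
\delta=\kappa\rho/K,\qquad\rho_t=2^{-t}\rho .
\]

We take $T=e^{iH}$ and regard all the iterates as functions of $H\in\h$. For the geodesic loss, we temporarily replace $\psi$ by a smooth real function which equals $\arg z$ near the arc $|\arg z|\le\max\{\rho,\pi/2\}$. All the iterates are then smooth in $H$, and Lemma~\ref{lem:step} is unaffected. A dot now denotes the derivative in a direction $\dot H$.

\begin{proposition}\label{prop:lin}
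There are constants $a,C_1\ge1$ and $\eta,c_1\in(0,1)$ with the following property. Let $\Lambda\ge1$ satisfy $\Lambda^2\delta\le c_1$, and let $\tau\in\mathbb N$. Suppose that, at a point $H\in\mathcal B_\rho$,
\begin{equation}\label{eq:hyp}
[U_{t+1}^k-U_t^k]\le\frac{\Lambda a\rho_t}K,\qquad\|N_t^k\|\le\frac{\eta\rho_t}K\qquad(t<\tau,\ 1\le k\le K).
\end{equation}
Then the following hold at $H$.
\begin{enumerate}
\item[(i)] For $t\le\tau$, we have $\|R_t-I\|\le C_1\rho_t$ and $\tn{U_t^k-I}\le10^{-6}$, and the modification of $\psi$ does not change the iterates.
\item[(ii)] For $t<\tau$ and $\|\dot H\|_2\le\rho$,
\[
[\dot U_{t+1}^k-\dot U_t^k]_2\le\frac{a\rho_t}K,\qquad\|\dot N_t^k\|_2\le\frac{\eta\rho_t}{\Lambda K}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\varepsilon=\Lambda\delta$, so that $\delta\le\varepsilon\le c_1$. The constants $\eta,a,c_1$ are chosen at the end, and the implied constants do not depend on them. We require $2ac_1\le10^{-6}$. By \eqref{eq:hyp},
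\begin{equation}\label{eq:beta}
\tn{U_{t+1}^k-U_t^k}\le a\varepsilon2^{-t}\quad(t<\tau),\qquad\tn{U_t^k-I}\le2a\varepsilon\le10^{-6}\quad(t\le\tau).
\end{equation}
Hence Proposition~\ref{prop:block} applies to each pair $X_t^k,X_{t+1}^k$.

\emph{Step 1: the residual.} Let $r_t=\|R_t-I\|$. By Lemma~\ref{lem:step} and \eqref{eq:hyp},
\[
r_{t+1}\le\|\varphi(R_t)-I\|+\eta\rho_t .
\]
Consider first the geodesic loss, and let $\eta\le1/4$. We have $r_0\le\rho$ and $\varphi(R_0)=I$. By induction, $r_{t+1}\le\rho_t/4<1$ and $\varphi(R_{t+1})=I$. So the spectra stay in the arc on which $\psi$ was not modified. In this case, we put $t_0=0$ and $C_1=1$.

For the squared loss, $|\varphi(z)-1|<|z-1|$ when $z\ne\pm1$. By \eqref{eq:scalar} and compactness, there is a constant $\lambda\in[1/2,1)$ such that $|\varphi(z)-1|\le\lambda|z-1|$ for $|\arg z|\le\pi-\gamma$. Let $\mu=(1+\lambda)/2$ and $\eta\le(1-\lambda)/4$. Since $|e^{i\rho}-1|\ge\rho/2$, induction gives $r_t\le\mu^t|e^{i\rho}-1|\le\mu^t\rho$. Choose an integer constant $t_0$ with $\pi\mu^{t_0}\le1/2$. For $t\ge t_0$, we have $r_t\le1/2$, so $r_{t+1}\le(r_t+\rho_t)/4$ by \eqref{eq:scalar}. Hence $r_t\le C_1\rho_t$ with $C_1=2^{t_0}$.

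This proves (i), and shows that $\|Z_t\|\lesssim\rho_t$.

\emph{Step 2: derivatives in one block.} Put $d_0=\rho$, which bounds $\|\dot R_0\|_2$, and
\[
d_t=\|\dot R_t\|_2\quad(t\ge1),\qquad x_t=K\max_k\|\dot X_t^k\|_2,\qquad m_t=d_t+2^{-t}x_t .
\]
We have $\|\dot Z_t\|_2\le2d_t$. For the geodesic loss at $t=0$, this holds because $Z_0=H$, and otherwise it follows from \eqref{eq:lip}. By \eqref{eq:dU} and Proposition~\ref{prop:block}(i), $\|\dot Q_t^k\|_2\le8x_t$. Using also Proposition~\ref{prop:block}(iii), we get
\[
\|\dot Z_t^k\|_2\le2d_t+16x_t\|Z_t\|\lesssim m_t,\qquad
\|(\dot J_t^k)^*Z_t^k\|_2\lesssim\frac{\kappa\rho_tx_t}K\le\delta m_t .
\]
Now $K\dot Y_t^k=(J_t^k)^*\dot Z_t^k+(\dot J_t^k)^*Z_t^k$. By Proposition~\ref{prop:block}(i) and \eqref{eq:beta},
\begin{equation}\label{eq:dY}
K\|\dot Y_t^k\|_2\lesssim m_t,\qquad\|K\dot Y_t^k-\dot Z_t^k\|_2\lesssim a\varepsilon m_t .
\end{equation}
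Parts (ii) and (iv) of the same proposition then give
\begin{equation}\label{eq:dUU}
K[\dot U_{t+1}^k-\dot U_t^k]_2\lesssim m_t,\qquad K\big\|\big(B_{t+1}^k(B_t^k)^*\big)^{\displaystyle\cdot}-i\dot Y_t^k\big\|_2\lesssim a\varepsilon m_t .
\end{equation}
By Duhamel's formula, $\|(e^{iM})^{\displaystyle\cdot}-i\dot M\|_2\le\|M\|\|\dot M\|_2$ for a curve $M$ in $\h$. We apply this to $M=Z_t^k/K$, for which $\|M\|\lesssim\delta$. Together with \eqref{eq:dY} and \eqref{eq:dUU}, it yields
\begin{equation}\label{eq:dN}
K\|\dot N_t^k\|_2\lesssim a\varepsilon m_t .
\end{equation}

\emph{Step 3: the derivative of the residual.} In the notation of Lemma~\ref{lem:step}, we have $\sum_k\|G_k-g\|\le\eta\rho_t$, $\ K\|\dot g\|_2\le2d_t$, and
\[
\sum_k\|\dot G_k-\dot g\|_2\le\sum_k\big(\|\dot N_t^k\|_2+16x_t\|N_t^k\|\big)\lesssim(a\varepsilon+\eta)m_t .
\]
Comparing the derivatives of $G_1\cdots G_K$ and $g^K$ term by term, we obtain
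\[
\|\dot E_t\|_2\le\sum_k\|\dot G_k-\dot g\|_2+\big(K\|\dot g\|_2+d_t\big)\sum_k\|G_k-g\|\lesssim(a\varepsilon+\eta)m_t .
\]
For the geodesic loss, $\varphi(R_t)$ has derivative zero. For the squared loss, $\varphi$ is $2$-Lipschitz on the circle. It is $\frac14$-Lipschitz near the arc $|z-1|\le1/2$, because $|\frac d{ds}\varphi(e^{is})|=\frac12|e^{is}-1|^2$. Let $\lambda_t=2$ for $t<t_0$ and $\lambda_t=1/4$ for $t\ge t_0$. By \eqref{eq:lip} and \eqref{eq:dY}, there is a constant $C_2$ such that
\begin{equation}\label{eq:rec}
d_{t+1}\le\lambda_td_t+C_2(a\varepsilon+\eta)m_t,\qquad x_{t+1}\le x_t+C_2m_t .
\end{equation}

\emph{Step 4: choice of the constants.} Suppose that $C_2(a\varepsilon+\eta)\le1/8$. Let $v_t=\max\{2^td_t,x_t\}$, so that $v_0=\rho$ and $m_t\le2^{1-t}v_t$. By \eqref{eq:rec},
\[
2^{t+1}d_{t+1}\le(2\lambda_t+\tfrac12)v_t,\qquad x_{t+1}\le(1+2^{1-t}C_2)v_t .
\]
Hence $v_t\le5^{t_0}e^{4C_2}\rho$, and so $m_t\lesssim\rho_t$. By \eqref{eq:dUU} and \eqref{eq:dN}, there is a constant $C_3\ge1$ with
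\[
K[\dot U_{t+1}^k-\dot U_t^k]_2\le C_3\rho_t,\qquad K\|\dot N_t^k\|_2\le C_3a\varepsilon\rho_t\le C_3ac_1\rho_t/\Lambda .
\]
Choose $\eta$ as in Step 1 and with $C_2\eta\le1/16$, and put $a=C_3$. Then choose $c_1$ such that $2ac_1\le10^{-6}$, $C_2ac_1\le1/16$ and $C_3ac_1\le\eta$. All the requirements are met, and (ii) follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n$ be a prime power, let $0<\rho<\pi$, and let $H\in\h$ satisfy $\|H\|\le\rho$. Let $W_*=Ve^{iH}V^*W_0$, with $V$ Haar distributed. Consider either the geodesic loss, or the squared loss with $\rho\le\pi-\gamma$. There is a constant $C$, absolute in the first case and depending only on $\gamma$ in the second, such that the following holds. If
\[
L=K(n+1),\qquad K\ge C\rho\log n,
\]
then, with probability at least $1-e^{-n}$, gradient descent from the chirp initialization satisfies
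\begin{equation}\label{eq:rate}
n^{-1/2}\|W_t-W_*\|_2\le C\rho\,2^{-t}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda=(c_1/\delta)^{1/2}$. By taking $C$ large, we can make $\Lambda$ exceed any prescribed constant. Let $\tau$ be the least positive integer with $\pi C_1\kappa\sqrt n\,2^{-\tau}\le10^{-6}$. Then $\tau\lesssim n$. We apply Proposition~\ref{prop:deloc} to the $q=\tau K(\kappa+2)$ maps
\[
\frac K{a\rho_t}\,\Gamma_j(U_{t+1}^k-U_t^k),\qquad\frac{\Lambda K}{\eta\rho_t}\,N_t^k\qquad(0\le t<\tau,\ 1\le k\le K,\ 0\le j\le\kappa).
\]

They vanish at $H=0$, since all the $X_t^k$ vanish there. This is (a). By Theorem~\ref{thm:iso}, conjugation by a Weyl operator $w$ commutes with every $\Pi_l$. By induction in \eqref{eq:gd}, replacing $H$ by $wHw^*$ therefore conjugates $X_t^k$, $N_t^k$ and every term of $U_t^k$ by $w$. This gives (b). The condition $M\le\Lambda$ is exactly \eqref{eq:hyp}, so (c) is Proposition~\ref{prop:lin}(ii). Finally, $K=\kappa\rho\Lambda^2/c_1\lesssim n\Lambda^2$, and hence
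\[
\varepsilon_0\lesssim n^4\Lambda^2\,25^n\exp(-c_0n\Lambda^2/1024).
\]
Thus $\varepsilon_0\le e^{-n}$ once $\Lambda$ exceeds a suitable constant.

It follows that \eqref{eq:hyp} holds at $VHV^*$ with probability at least $1-e^{-n}$. On this event, Proposition~\ref{prop:lin}(i) shows that the iterates up to time $\tau$ are those of the original loss, and that $\|R_t-I\|_2\le C_1\sqrt n\,\rho_t$ for $t\le\tau$. By the choice of $\tau$, the hypotheses of Proposition~\ref{prop:local} hold at time $\tau$. That proposition extends the bound to all $t$.
\end{proof}

\begin{remark}
If $\rho\le1/(C\log n)$, the theorem allows $K=1$. The network then has $n+1$ masks and exactly $n^2$ parameters, so it is not over-parameterized at all.
\end{remark}

\section{\textbf{Applications to unitary synthesis and least squares}}

\begin{corollary}\label{cor:haar}
There is an absolute constant $C$ such that the following holds for the geodesic loss and $K\ge C\log n$. In each of the cases below, with probability at least $1-e^{-n}$, the Frobenius error after $t$ steps is at most $C\sqrt n\,2^{-t}$ for all $t$.
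\begin{enumerate}
\item[(i)] The target is Haar distributed, and the network is $W(\theta)$.
\item[(ii)] The target is an arbitrary unitary matrix, and the network is $W(\theta)G$, where $G$ is a Haar distributed input layer which is not trained.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $T=W_*W_0^*$ is Haar distributed. It has the same law as $VTV^*$, where $V$ is an independent Haar matrix. Almost surely, $T=e^{iH}$ with $0<\|H\|<\pi$. Condition on $T$ and apply Theorem~\ref{thm:main} with $\rho=\|H\|$. Case (ii) is case (i) for the target $W_*G^*$.
\end{proof}

Thus $O(n\log n)$ masks and $O(\log(1/\varepsilon))$ steps give relative error $\varepsilon$. With $n$ masks or fewer, a Haar random target almost surely cannot be represented.

For the squared loss, a spectral gap can always be created by enlarging the width. Let $A\in\mathbb C^{d\times d}$ with $\|A\|\le1$, and let $n\ge2d$ be a prime power. One can take $n<4d$. The unitary dilation of $A$ is
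\[
T_A=\begin{pmatrix}(I-A^*A)^{1/2}&-A^*\\A&(I-AA^*)^{1/2}\end{pmatrix}\oplus I_{n-2d}.
\]

\begin{corollary}\label{cor:ls}
There is an absolute constant $C$ such that the following holds for $K\ge C\log n$ and every contraction $A$. Let $V$ be Haar distributed and not trained. With probability at least $1-e^{-n}$, gradient descent on
\[
\tfrac12\|V^*W(\theta)W_0^*V-T_A\|_2^2
\]
satisfies $\|V^*W_tW_0^*V-T_A\|_2\le C\sqrt n\,2^{-t}$ for all $t$. In particular, the $(2,1)$ block of the network converges to $A$.
\end{corollary}

\begin{proof}
The matrix $T_A$ is unitary, and $T_A+T_A^*$ is positive semidefinite. Hence $T_A=e^{iH}$ with $\|H\|\le\pi/2$. Apply Theorem~\ref{thm:main} with $\rho=\gamma=\pi/2$.
\end{proof}

\begin{example}
Let $A$ be unitary, and let $y_j=Ax_j$ be training data with $\sum_jx_jx_j^*=I$. Then the loss of Corollary~\ref{cor:ls} is the ordinary least squares loss on the pairs
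\[
(x_j,0,0)\mapsto(0,y_j,0),\qquad(0,y_j,0)\mapsto(-x_j,0,0),\qquad e_i\mapsto e_i\quad(2d<i\le n).
\]
It is therefore computed directly from the data.
\end{example}

\begin{remark}
The fixed layers in these corollaries do not depend on the target, and they can themselves be built from $O(n\log n)$ frozen masks. In fact, by Corollary~\ref{cor:haar}(i), the compact set $\mathcal R$ of matrices represented with $K=\lceil C\log n\rceil$ blocks has Haar measure greater than $1/2$. Hence $\mathcal R$ meets $G\mathcal R^{-1}$ for every $G\in\mathrm U(n)$, which means that $G$ is a product of two elements of $\mathcal R$.
\end{remark}

\end{document}
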